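# Broadcast Channel Games: A Counterexample to the MIMO MAC-BC Game Duality and a Short Proof of Its Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish users who share a power budget on a Gaussian broadcast channel (BC) or multiple access channel (MAC) can be modeled as players in a generalized Nash equilibrium problem. Yerramalli, Jain and Mitra stated a duality under which the MIMO BC and its dual MAC have the same equilibrium rates. This paper shows that the statement is false in general, by an example with two users and two base station antennas. The duality is then proved for exactly those nonzero channels for which it holds at all powers. The equilibrium rate regions agree at every sum power if and only if each pair of channel Gram matrices have orthogonal ranges, are multiples of one projector, or are equal. The companion description of MAC equilibria as an intersection over scaled BCs holds for all power constraints if and only if each pair is of one of the first two types. In particular, the whole duality holds when the base station has one antenna. The proofs use only single-user water-filling and elementary linear algebra. A short proof is also given that the BC has a unique normalized equilibrium when no user has a smaller weight than a user encoded later.

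## I. Introduction

In a decentralized wireless network, the operating point is set by users who each maximize their own rate. If the users draw on a common power budget, the choice of one user limits the choices of the others. The natural solution concept is then the generalized Nash equilibrium (GNE) of Rosen [2], in place of the ordinary Nash equilibrium (NE).

Yerramalli, Jain and Mitra [1], [3] applied this model to the Gaussian BC with dirty paper coding. The main theorem of [1], its Theorem 6, makes two assertions for a fixed encoding order and the reverse decoding order:

- The BC equilibria are the *union* of the equilibria of the dual MACs over all splits of the total power.
- The MAC equilibria are the *intersection* of the equilibria of a family of scaled BCs.

The argument in [1] combines three equivalences between games, a Pareto-optimality theorem, and the covariance transformation of Vishwanath, Jindal and Goldsmith [4].

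The corresponding dualities for *capacity regions* are well established. The union and intersection formulas for scalar channels are due to Jindal, Vishwanath and Goldsmith [5]. The MIMO duality is in [4], and Shen and Yu [6] recently gave a Lagrangian derivation. It is also known that selfish signaling is usually inefficient with several antennas. Larsson and Jorswieck [7] observed this for matched-filter beamforming on interference channels. Liu, Liu, Xiang and Luo [8] showed that Pareto-optimal inputs obey a "polite" water-filling rule, which accounts for the interference caused to others. These works explain the mechanism behind our counterexample, but we know of no earlier correction of [1].

In this paper, we show that **Theorem 6 of [1] is false as stated, so it has no proof at full strength**. We then prove each of its two assertions on the largest class of nonzero channels for which it holds at all powers (Theorem 3). We do not classify coincidences that occur only at particular powers.

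The simplification is to index equilibria by their *rates*. Each rate vector is produced by exactly one sequence of water-fillings on the BC and exactly one on the MAC. Duality therefore asks only whether these two sequences spend the same total power. For the channels in Theorem 3, this follows from the scalar cancellation of [5] or from symmetry. For all other channels, it fails at high power. Neither Pareto optimality nor the covariance transformation is needed, and no result of [1] is used.

Section II recalls the equilibrium concepts and water-filling. Sections III and IV describe the equilibria of the BC and the MAC. Section III also treats the BC uniqueness theorems of [1], independently of the duality. Section V gives the counterexample, Section VI proves the corrected duality, and Section VII concludes.

## II. Preliminaries

### A. Generalized Nash Equilibrium Problems

There are $K$ players. Player $k$ chooses a matrix $X_k\succeq0$ and receives utility $u_k(X_k,X_{-k})$. A feasible profile is an equilibrium if no player gains by a feasible unilateral change. It is called an NE under individual constraints $\operatorname{Tr}X_k\le P_k$, and a GNE under the joint constraint $\sum_k\operatorname{Tr}X_k\le P$.

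Given weights $r_k>0$, a jointly feasible profile $X$ is a *normalized equilibrium* (NoE) if $Y=X$ maximizes $\sum_k r_ku_k(Y_k,X_{-k})$ over all jointly feasible $Y$ [2].

### B. Water-filling

We write $X_+$ for the positive part of a Hermitian matrix $X$. For a positive semidefinite matrix, the determinant $|\cdot|$ and the inverse are taken on its range, and the inverse is extended by zero. Logarithms are natural.

Let $F\succeq0$ be a nonzero *gain* matrix of rank $d$, let $\Pi$ be the orthogonal projector onto its range, and call $N=F^{-1}$ the *noise*. The water-filling theorem [9] states that the rate $\log|I+FX|$ has a unique maximizer subject to $X\succeq0$ and $\operatorname{Tr}X\le p$. It is

$$X=(w\Pi-N)_+,\tag{1}$$

where the *level* $w>0$ is chosen so that $\operatorname{Tr}X=p$. In Lagrangian form, (1) is the unique maximizer of $w\log|I+FX|-\operatorname{Tr}X$ over $X\succeq0$.

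The rate of (1) is $\sum_j\log\max(1,w/\nu_j)$, where the $\nu_j$ are the nonzero eigenvalues of $N$. Hence each $R\ge0$ is the rate of exactly one matrix of the form (1). Its trace, denoted $c(F,R)$, is the least power that achieves $R$. Consequently,

$$c(F/a,R)=a\,c(F,R)\quad(a>0),\qquad c(F',R)\le c(F,R)\quad(F'\succeq F).\tag{2}$$

For large $R$, the level exceeds every $\nu_j$, and then

$$X=w\Pi-N,\qquad e^R=\frac{w^d}{|N|},\qquad c(F,R)=d\big(e^R|N|\big)^{1/d}-\operatorname{Tr}N.\tag{3}$$

## III. The Broadcast Channel Game

### A. Signal Model and Equilibria

A base station with $n_t$ antennas reaches receiver $k$ through an $n_k\times n_t$ matrix $H_k$, with the noise covariance normalized to $I$. **Throughout, every $H_k$ is nonzero.** Let $G_k=H_k^HH_k$ be the Gram matrix, with range $V_k$, rank $d_k$, projector $\Pi_k$ and inverse $N_k$.

After relabeling, the encoding order is $K,\dots,1$. Player $k$ chooses the covariance $S_k$. With $T_k=\sum_{i\le k}S_i$ and $T_0=0$, the utility is the dirty paper rate

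$$u_k(S)=\log|I+H_k^HA_k^{-1}H_kS_k|,\qquad A_k=I+H_kT_{k-1}H_k^H.$$

By the polar decomposition of $H_k$, the gain $H_k^HA_k^{-1}H_k$ equals $G_k^{1/2}(I+G_k^{1/2}T_{k-1}G_k^{1/2})^{-1}G_k^{1/2}$. Its range is $V_k$, and the corresponding noise is

$$N_k+\Pi_kT_{k-1}\Pi_k.\tag{4}$$

A *water-filling profile* is one in which every player uses a matrix of the form (1) for their own gain. Let $\mathcal E_{\rm BC}(H,P)$ be the set of rate vectors of GNEs at sum power $P$.

**Proposition 1.** *Every $R\in[0,\infty)^K$ is the rate vector of exactly one water-filling profile of the BC. If $p(R)$ is the total power of this profile, then*

$$\mathcal E_{\rm BC}(H,P)=\{R:p(R)=P\}.$$

*Proof.* The gain of player $k$ depends only on $S_1,\dots,S_{k-1}$. Thus $R_1$ determines $S_1$, then $R_2$ determines $S_2$, and so on. The only best response of a player is to water-fill with all the power left by the others. The GNEs are therefore the water-filling profiles of total power $P$. ∎

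### B. Uniqueness of NoEs

This subsection is not needed for the duality. It uses the view of water-filling as a projection, developed by Scutari, Palomar and Barbarossa [10]. A sum of squares replaces the trace inequality of Belmega, Jungers and Lasaulce [11] that is used in [1].

**Theorem 1.** *For $P>0$, the BC has exactly one NoE in each of the following cases:*

1. *$r_1\le\dots\le r_K$.*
2. *All $G_k$ have full rank, and $N_1\preceq N_k$ and $r_1\ge r_k$ for every $k$.*

*Proof.* The maximization defining an NoE is concave and satisfies Slater's condition. Its power multiplier is positive, since the rates are unbounded without the constraint. Write the multiplier as $1/t$. By (1) and (4), the NoEs are the profiles

$$S_k=(r_kt\,\Pi_k-N_k-\Pi_kT_{k-1}\Pi_k)_+\tag{5}$$

of total power $P$. This recursion defines $S$ continuously in $t$. The total power vanishes at $t=0$ and is unbounded, so an NoE exists.

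In case 1, let $\Delta$ denote the difference between two NoEs. The map $X\mapsto X_+$ is the projection onto the positive semidefinite cone in the Frobenius inner product. It therefore satisfies $\langle X_+-Y_+,X-Y\rangle\ge\|X_+-Y_+\|^2$. Since $\Delta S_k$ is supported on $V_k$, applying this to (5) gives

$$2r_k\,\Delta t\,\operatorname{Tr}\Delta S_k\ \ge\ 2\langle\Delta S_k,\Delta T_k\rangle=\|\Delta S_k\|^2+\|\Delta T_k\|^2-\|\Delta T_{k-1}\|^2.$$

Divide by $r_k$ and sum over $k$. The two total powers agree, so with the convention $1/r_{K+1}=0$,

$$0\ \ge\ \sum_k\frac{\|\Delta S_k\|^2}{r_k}+\sum_k\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)\|\Delta T_k\|^2.$$

Every term is nonnegative, and hence $\Delta S=0$.

In case 2, for $k\ge2$ we have $N_k+T_{k-1}\succeq N_1+S_1\succeq r_1tI\succeq r_ktI$. Thus $S_k=0$, and player 1 water-fills with power $P$. ∎

Case 2 contains [1, Thm. 1]. The two cases together give [1, Thm. 2] for all positive weights. Case 1 gives the uniqueness assertion of [1, Thm. 3] with the ordering printed in that theorem. The supporting Proposition 3 of [1] orders the weights the opposite way, and for that ordering uniqueness can fail.

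**Example 1.** Let $H_1=(1,0)/\sqrt{142}$, $H_2=(1,1)/\sqrt{10}$, $H_3=(2,-1)/\sqrt5$ and $r=(38,5,5)$. When the powers $p_k=\operatorname{Tr}S_k$ are positive, (5) reads

$$142+p_1=38t,\qquad 5+\tfrac12p_1+p_2=5t,\qquad 1+\tfrac45p_1+\tfrac1{10}p_2+p_3=5t.$$

The solution is $(10,10,10)+(t-4)(38,-14,-24)$. Every $t$ near $4$ therefore gives an NoE for $P=30$, and the rate of player 1 varies with $t$.

## IV. The MAC and Sum Power MAC Games

The dual MAC has channels $H_k^H$ and decoding order $1,\dots,K$. Player $k$ chooses the covariance $Q_k$ and receives

$$v_k(Q)=\log|I+H_kB_k^{-1}H_k^HQ_k|,\qquad B_k=I+\sum_{i>k}H_i^HQ_iH_i.$$

Let $\mathcal E_{\rm MAC}(H,\underline P)$ be the set of rate vectors of NEs under the individual constraints $\underline P=(P_1,\dots,P_K)\ge0$.

**Proposition 2.** *Every $R\in[0,\infty)^K$ is the rate vector of exactly one water-filling profile of the MAC. Let $q_k(R)$ be its powers and $q(R)=\sum_kq_k(R)$. Then*

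$$\mathcal E_{\rm MAC}(H,\underline P)=\{R:q_k(R)=P_k\text{ for all }k\}.$$

*The GNE rates of the sum power MAC form the set $\{R:q(R)=P\}$.*

*Proof.* The rates determine $Q_K,Q_{K-1},\dots,Q_1$ in turn. Under either type of constraint, the only best response is to water-fill with all the available power. ∎

We can now write down the two assertions of [1, Thm. 6]. The scaled games in that theorem come from the MAC constraint $\sum_k\operatorname{Tr}Q_k/\alpha_k\le\sum_kP_k/\alpha_k$, with all $\alpha_k>0$. In the variables $Q_k/\alpha_k$, this is a sum power MAC with channels $H_k^\alpha=\sqrt{\alpha_k}H_k$. The assertions are thus

$$\mathcal E_{\rm BC}(H,P)=\bigcup_{P_1+\dots+P_K=P}\mathcal E_{\rm MAC}(H,\underline P),\tag{U}$$

$$\mathcal E_{\rm MAC}(H,\underline P)=\bigcap_{\alpha>0}\mathcal E_{\rm BC}\Big(H^\alpha,\sum_k\frac{P_k}{\alpha_k}\Big).\tag{I}$$

Nothing is lost by stating them for rates. By Propositions 1 and 2, an equilibrium of any of these games is determined by its rates.

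## V. Relationship between Equilibria and Pareto Optimal Solutions

### A. A Two-User Example

**Theorem 2.** *Let $H_1=(1,0)$ and $H_2=(1,1)/\sqrt2$. The MAC with $\underline P=(3,2)$ has an NE of sum rate $\log9$. For either encoding order, every GNE of the BC with $P=5$ has sum rate less than $\log8$. Hence both (U) and (I) fail.*

*Proof.* On the MAC, the strategies are scalars and both players use full power. Then

$$B_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad v_1=\log\big(1+3\cdot\tfrac23\big)=\log3,\qquad v_2=\log(1+2)=\log3.$$

On the BC, water-filling gives $S_k=p_kH_k^HH_k$. Both channels are unit vectors, with squared inner product $1/2$. Write the rate of the user encoded last as $\log(1+x)$ and the other rate as $\log(1+y)$. The two powers are then $x$ and $y(1+x/2)$, so at a GNE

$$x+y+\tfrac12xy=5.\tag{6}$$

If $xy\ge4$, then $x+y\ge4$ and the left side is at least $6$. Therefore $xy<4$, and $(1+x)(1+y)=6+xy/2<8$.

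This refutes (U). Taking $\alpha=(1,1)$ refutes (I). ∎

### B. Discussion

The gap is in the sum rate. It therefore persists if the regions are enlarged by time sharing, by using both orders, or by including dominated points.

The example also locates the error in [1]. The transformation of [4] is

$$S_k=L_kQ_kL_k^H,\qquad L_k=B_k^{-1/2}W_kA_k^{1/2},\tag{7}$$

where $W_k$ is the partial isometry in the polar decomposition of $B_k^{-1/2}H_k^HA_k^{-1/2}$. It sends the MAC equilibrium above to

$$S_1=\frac12\begin{pmatrix}4&-2\\-2&1\end{pmatrix},\qquad S_2=\frac52H_2^HH_2.$$

This profile has power $5$ and rates $(\log3,\log3)$, in agreement with [4]. It is not a GNE, because player 1 can switch to $\operatorname{diag}(5/2,0)$ and obtain $\log(7/2)$. The images of player 1's MAC strategies fill only one ray of covariance matrices, and this deviation lies off that ray. The transfer of best responses through [1, Prop. 7] overlooks such deviations.

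The same profile strictly dominates the GNE with $x=y=\sqrt{14}-2$ in (6). That GNE is an NoE, with its water levels as weights. The Pareto-optimality claim [1, Thm. 5] therefore fails for the BC as well.

## VI. The Corrected Game Duality between MAC and BC

Call the channel $H$ *balanced* if $p(R)=q(R)$ for all $R$. By Propositions 1 and 2, (U) says that

$$\{R:p(R)=P\}=\{R:q(R)=P\}.\tag{8}$$

So (U) holds for every $P$ exactly when $H$ is balanced. The following conditions on a pair of distinct users $i,j$ decide when this happens:

- **(a)** $V_i\perp V_j$.
- **(b)** $G_i$ and $G_j$ are positive multiples of the same orthogonal projector.
- **(c)** $G_i=G_j$.

We may assume in this section that $H_k=G_k^{1/2}$. Indeed, the BC depends only on the $G_k$. For the MAC, write $H_k=U_kG_k^{1/2}$ with $U_k$ isometric on $V_k$. Then $Q_k\mapsto U_k^HQ_kU_k$ matches the water-filling profiles of the two MACs and preserves powers, interference and rates. With this normalization, both $S_k$ and $Q_k$ are supported on $V_k$ in a water-filling profile.

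### A. Sufficiency

**Proposition 3.** *If every pair of users satisfies (a), (b) or (c), then $H$ is balanced.*

*Proof.* Any two of the spaces $V_k$ are equal or orthogonal, and users with orthogonal spaces do not interfere in either game. It suffices to treat a group of users with a common space and to work on that space. If one $G_k$ in the group is not a multiple of $I$, then (c) forces all of them to be equal. This leaves two cases. In each, we compare the two water-filling profiles with rate vector $R$.

*Case 1: $G_k=g_kI$ for all $k$.* By induction, every player sees a scalar noise matrix, so $S_k=s_kI$ and $Q_k=m_kI$. Equality of the two rates of player $k$ means

$$s_k\Big(1+\sum_{i>k}g_im_i\Big)=m_k\Big(1+g_k\sum_{i<k}s_i\Big).\tag{9}$$

Sum over $k$. As in [5], the two double sums are the same, and so $\sum_ks_k=\sum_km_k$.

*Case 2: $G_k=G$ for all $k$.* Player $k$ sees the noise $G^{-1}+\sum_{i<k}S_i$ on the BC and $G^{-1}+\sum_{i>k}Q_i$ on the MAC. Water-filling at level $w$ replaces each noise eigenvalue $\nu$ by $\max(\nu,w)$ and keeps the eigenvectors. Successive water-fillings therefore add up to a single one, and their rates add. Hence $p(R)=c(G,\sum_kR_k)=q(R)$. ∎

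### B. Necessity

**Proposition 4.** *If (U) holds for an unbounded set of powers $P$, then every pair of users satisfies (a), (b) or (c).*

*Proof.* Take users $i<j$ that violate (a) and rename them $1,2$. Give all other users rate zero, so that they transmit nothing. Parametrize the remaining rates by

$$e^{R_1}=\frac{w^{d_1}}{|N_1|},\qquad e^{R_2}=\frac{z^{d_2}}{|N_2|}.$$

*Step 1: fix a large $w$ and let $z\to\infty$.* On the BC, $S_1=w\Pi_1-N_1$ is positive definite on $V_1$. Since (a) fails, $\Pi_2S_1\Pi_2\ne0$, and so

$$\theta:=\left(\frac{|N_2+\Pi_2S_1\Pi_2|}{|N_2|}\right)^{1/d_2}>1.$$

By (3) and (4), $p(R)=d_2\theta z+\text{const}$ for large $z$. This takes every sufficiently large value. By the hypothesis and (8), $q(R)=p(R)$ along some sequence $z\to\infty$.

On the MAC, $Q_2=z\Pi_2-N_2$ and $q_2(R)=d_2z-\operatorname{Tr}N_2$. Along that sequence, therefore,

$$q_1(R)/z\ \longrightarrow\ d_2(\theta-1)>0.\tag{10}$$

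Also $B_1=I-\Pi_2+zG_2$, so the MAC gain of player 1 is

$$H_1(I-\Pi_2)H_1+M/z,\qquad M:=H_1N_2H_1.$$

If the first term were nonzero, $q_1(R)$ would be bounded in $z$ by (2), contrary to (10). Hence $V_1\subseteq V_2$, the matrix $M$ has range $V_1$, and $q_1(R)=z\,c(M,R_1)$. We conclude that

$$c(M,R_1)=d_2(\theta-1)\qquad\text{for all large }w.\tag{11}$$

*Step 2: compare the two sides of (11) as functions of $w$.* By (3), the left side equals $\beta w-\operatorname{Tr}M^{-1}$ for large $w$, with a constant $\beta>0$. So $\theta$ is a nonconstant affine function of $w$. Its definition gives the polynomial identity

$$\det\nolimits_{V_2}(w\Pi_1+N_2-N_1)=|N_2|\,\theta^{d_2}.$$

The left side has degree at most $d_1$, and the right side has degree $d_2\ge d_1$. Thus $V_1=V_2$. We work on this space, of dimension $d$.

The left side is now the characteristic polynomial of the Hermitian matrix $N_1-N_2$, and the right side has only one distinct root. Hence $N_2=N_1+\kappa I$ for a real $\kappa$. It follows that

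$$\theta=(w+\kappa)|G_2|^{1/d},\qquad \operatorname{Tr}M^{-1}=\operatorname{Tr}(N_1G_2)=d-\kappa\operatorname{Tr}G_2.$$

Equating the constant terms in (11) gives

$$\kappa\big(\operatorname{Tr}G_2-d\,|G_2|^{1/d}\big)=0.$$

If $\kappa=0$, then (c) holds. Otherwise the eigenvalues of $G_2$ have equal arithmetic and geometric means, so $G_2$ is a multiple of $I$. The same is then true of $G_1$, and (b) holds. ∎

### C. The Duality Theorem

**Theorem 3.** *Let $H_1,\dots,H_K$ be nonzero. Fix any BC encoding order, and let the dual MAC decode in the reverse order.*

1. *The union identity (U) holds for all $P$ if and only if every pair of users satisfies (a), (b) or (c). Otherwise it fails for every sufficiently large $P$.*
2. *The intersection identity (I) holds for all $\underline P$ if and only if every pair of users satisfies (a) or (b).*

*Thus both assertions of [1, Thm. 6] hold at all powers exactly when every pair satisfies (a) or (b).*

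*Proof.* Part 1 follows from (8) and Propositions 3 and 4.

For part 2, let $p^\alpha$ and $q^\alpha$ be the total powers for the channel $H^\alpha$. The substitution $Q_k\mapsto Q_k/\alpha_k$ shows that $q^\alpha(R)=\sum_kq_k(R)/\alpha_k$. Conditions (a) and (b) are unchanged by scaling.

Suppose every pair satisfies (a) or (b). Then every $H^\alpha$ is balanced by Proposition 3. So $R$ lies in the right side of (I) exactly when

$$\sum_k\frac{q_k(R)-P_k}{\alpha_k}=0\qquad\text{for all }\alpha>0.$$

This says that $q_k(R)=P_k$ for every $k$, which gives (I) by Proposition 2.

Conversely, suppose (I) holds for all $\underline P$. Given $R$, take $P_k=q_k(R)$. Then (I) yields $p^\alpha(R)=q^\alpha(R)$, so every $H^\alpha$ is balanced. Choose $\alpha$ so that the matrices $\alpha_kG_k$ are distinct. No pair in $H^\alpha$ satisfies (c), so by Proposition 4 every pair satisfies (a) or (b). ∎

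If $n_t=1$, every pair satisfies (b). The whole duality then holds, for any number of users and receive antennas. If $n_t\ge2$ and $K\ge2$, the conditions require $G_1G_2=0$ or $G_1$ proportional to $G_2$. Such channels form a set of Lebesgue measure zero, so (U) fails at high power for almost every channel.

Finally, suppose every pair satisfies (a) or (b). At water-filling profiles, $A_k$ and $B_k$ then act on $V_k$ as scalars $a_k$ and $b_k$, both equal to $1$ for a user orthogonal to all others. The profiles with equal rates are related by $S_k=(a_k/b_k)Q_k$, as in (9). This is (7) with $W_k=\Pi_k$. On these channels, the equilibria therefore correspond under the transformation proposed in [1].

## VII. Conclusions

Indexing equilibria by their rates reduces the MAC-BC game duality to a comparison of two total powers. A two-user example shows that these powers can differ, so the duality stated in [1] does not hold for general MIMO channels. For nonzero channels, both of its assertions hold at all powers exactly when each pair of Gram matrices have orthogonal ranges or are multiples of one projector. The union assertion alone also allows equal Gram matrices. The duality of capacity regions is unaffected.
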